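\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calX}{\mathcal X}
\newcommand{\kernel}{\mathsf k}
\newcommand{\KX}{\mathbf K_{\mathcal X}}
\newcommand{\kX}{\mathbf k_{\mathcal X}}
\newcommand{\SX}{S_{\mathcal X}}
\newcommand{\KXY}{\mathbf K_{\mathcal X,\mathcal Y}^{\mathrm{MC}}}
\newcommand{\KMC}{\widehat{\mathcal K}^{\mathrm{MC}}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the error bound for stochastic kernel EDMD]
{Kernel EDMD for stochastic dynamics: a short proof of the
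$L^\infty$-error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the pointwise error bound of
Hertel, Philipp, Schaller, and Worthmann for kernel extended dynamic mode
decomposition (kEDMD) of stochastic systems. In an orthonormal basis, the
kEDMD approximant is a sum of rank-one matrices, one for each sample, and
the Monte Carlo error is the deviation of this sum from its mean. For
independent samples, a single Hoeffding-type estimate then completes the
proof, without a Lebesgue function or a union bound, and it improves the
constants. If the samples taken at different data points are dependent, we
recover the original constants. In both cases, the bound holds for all
observables simultaneously.
\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classification.}
37M99, 47B32, 60E15, 65C05

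\section{Introduction}

The Koopman operator~\cite{Koop31} describes a nonlinear or stochastic
system through the linear evolution of its observables. It underlies many
methods of data-driven prediction and control, see the recent
tutorial~\cite{MCWLL26}. In computations, it is replaced by a matrix built
from samples, typically by extended dynamic mode decomposition
(EDMD;~\cite{WKR15}) or by its kernel variant (kEDMD;~\cite{WRK15}).

For kEDMD, $L^2$-error bounds were obtained by Philipp et
al.~\cite{PSWPN24}, and pointwise bounds for deterministic systems by
K\"ohne et al.~\cite{KPSSW25}. Hertel, Philipp, Schaller, and
Worthmann~\cite[Theorem~2.6]{HPSW25} extended the pointwise bounds to
stochastic systems. Their proof, the only one we know of, treats the Monte
Carlo error as a perturbation of interpolation data. For a fixed
observable, H\"older's inequality separates the errors at the $d$ data
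points from the Lebesgue function of the interpolation scheme. The Lebesgue
function is bounded by an estimate imported from~\cite{BPSW24}. The errors
at the data points are bounded by $d$ applications of Hoeffding's
inequality and a union bound.

In this paper, we estimate the kEDMD matrix itself. In an orthonormal
basis, it is a sum of bounded rank-one matrices, and Bessel's inequality
removes both the observable and the evaluation point from the problem. For
independent samples, \emph{one} concentration estimate for this sum
replaces all the steps listed above. We prove that estimate in full, by
Hoeffding's argument preceded by a one-line reduction to the real line. The
proof in~\cite{HPSW25} also tolerates dependence between samples taken at
different data points. We cover this case too: the union bound then
returns, but the Lebesgue function and the imported estimate do not.

Our treatment of the deterministic error is not new. It uses the two-term
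identity of \cite[Theorem~3.4]{KPSSW25}, as does~\cite{HPSW25}.
Concentration of empirical operators in the Hilbert--Schmidt norm is a
standard technique, see, e.g., \cite{RBD10,PSWPN24}. The closest precursor
for the present estimator is \cite[Appendix~A]{HPSW25}, where a
Hilbert-space Hoeffding inequality is applied to the errors of one
observable at the data points. That argument keeps the H\"older step and
loses a factor $4d$ in the exponent.

Section~\ref{s:setting} introduces the approximant and states the error
bounds. Section~\ref{s:proof} contains the proofs, and
Section~\ref{s:concl} some closing comments.

\medskip
\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|_\infty$ for the supremum norm. The space of bounded
continuous functions is $C_b$, and $\calI$ is the identity operator. The
bounded linear operators on a Hilbert space $\bH$ form the space
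$L(\bH,\bH)$, and $\|T\|_{\bH\to C_b}=\sup_{\|f\|_\bH\le1}\|Tf\|_\infty$.

\section{Kernel EDMD for stochastic systems: setting and error bounds}
\label{s:setting}

\subsection{The Koopman operator and its approximant}

Let $\Omega\subset\R^n$ be a Borel set and $(\rho_x)_{x\in\Omega}$ a Markov
transition kernel on $\Omega$. The \emph{Koopman operator} acts on bounded
measurable functions by
\[
  (\calK f)(x)=\int_\Omega f\,d\rho_x ,\qquad x\in\Omega .
\]
Since each $\rho_x$ is a probability measure, we have
$\|\calK f\|_\infty\le\|f\|_\infty$.

Let $\bH\subset C_b(\Omega)$ be a real reproducing kernel Hilbert space
with bounded kernel $\kernel$, and set
\[
  \kappa:=\|\kernel\|_\infty^{1/2}.
\]
The features $\Phi_x=\kernel(x,\cdot)$ satisfy
$f(x)=\langle f,\Phi_x\rangle_\bH$ for $f\in\bH$, and
$\|\Phi_x\|_\bH\le\kappa$. For data points
$\calX=\{x_1,\dots,x_d\}\subset\Omega$, put
\[
  \KX=\big(\kernel(x_i,x_j)\big)_{i,j=1}^d,\qquad
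  \kX=(\Phi_{x_1},\dots,\Phi_{x_d})^\top,\qquad
  f_\calX=\big(f(x_1),\dots,f(x_d)\big)^\top .
\]
We assume that the Gram matrix $\KX$ is invertible. This holds in the
setting of~\cite{HPSW25}, where the kernel is strictly positive definite
and the points are distinct. Let $\SX$ be the orthogonal projection in
$\bH$ onto $V_\calX=\operatorname{span}\{\Phi_{x_1},\dots,\Phi_{x_d}\}$.

For each $j\in\{1,\dots,d\}$, let $y_{j1},\dots,y_{jm}$ be i.i.d.\ samples
from $\rho_{x_j}$. The \emph{kEDMD approximant} of~\cite{HPSW25} is
\begin{equation}\label{e:kedmd}
  \KMC f=f_\calX^\top\,\KX^{-1}\,\KXY\,\KX^{-1}\,\kX,
  \qquad
  \big(\KXY\big)_{ij}=\frac1m\sum_{l=1}^m\kernel(x_i,y_{jl}).
\end{equation}

\subsection{Main results: pointwise error bounds}

\begin{theorem}[$L^\infty$-error bound; cf.\ {\cite[Theorem~2.6]{HPSW25}}]
\label{t:main}
Assume $\calK\in L(\bH,\bH)$, and let $\veps>0$. With probability at least
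$1-2d\exp\big(-\frac{m\veps^2}{2\kappa^2}\big)$, all $f\in\bH$ with
$\|f\|_\bH\le1$ satisfy
\[
  \big\|(\calK-\KMC)f\big\|_\infty
  \le\big[1+\|\calK\|_{\bH\to\bH}\big]\|\calI-\SX\|_{\bH\to C_b}
  +\veps\kappa\sqrt{\max_{v\in\{\pm1\}^d}v^\top\KX^{-1}v}.
\]
\end{theorem}

The bound and the probability are exactly those of~\cite{HPSW25}. Here,
however, one event serves all $f$, whereas the event constructed there
depends on~$f$. Two further hypotheses made there, namely
$\calK\in L(C_b,C_b)$ and $m\ge2\kappa^2\veps^{-2}\log(2d)$, will not be
needed.

Usually, all $dm$ samples are drawn independently. In this case, the proof
is shortest and gives more.

\begin{theorem}[$L^\infty$-error bound for independent samples]
\label{t:indep}
Assume $\calK\in L(\bH,\bH)$, let $\veps>0$, and let all samples $y_{jl}$
be independent. With probability at least
$1-2\exp\big(-\frac{m\veps^2}{2\kappa^2}\big)$, all $f\in\bH$ with
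$\|f\|_\bH\le1$ satisfy
\[
  \big\|(\calK-\KMC)f\big\|_\infty
  \le\big[1+\|\calK\|_{\bH\to\bH}\big]\|\calI-\SX\|_{\bH\to C_b}
  +\veps\kappa\sqrt{\tr\KX^{-1}}.
\]
\end{theorem}

The trace of $\KX^{-1}$ is the average of $v^\top\KX^{-1}v$ over
$v\in\{\pm1\}^d$ and hence at most the maximum. For independent samples,
Theorem~\ref{t:indep} therefore implies Theorem~\ref{t:main}. Conditions on
the dynamics that guarantee the hypothesis $\calK\in L(\bH,\bH)$ can be
found in \cite[Section~3]{HPSW25} and
\cite[Theorems~3.18 and~3.19]{CMPSW26}.

\section{Proof of the error bounds}\label{s:proof}

\subsection{Deterministic step: orthonormal coordinates}

Let $b_1,\dots,b_d$ be the columns of the symmetric matrix $\KX^{-1/2}$,
and define
\begin{equation}\label{e:A}
  \phi:=\KX^{-1/2}\kX,\qquad
  A:=\KX^{-1/2}\,\KXY\,\KX^{-1/2}
   =\sum_{j=1}^d\sum_{l=1}^m\frac1m\,\phi(y_{jl})\,b_j^\top .
\end{equation}
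The components of $\phi$ have the identity as their Gram matrix, so they
form an orthonormal basis of $V_\calX$. By the reproducing property, their
inner products with $f\in\bH$ form the vector
$c_f:=\KX^{-1/2}f_\calX=\sum_jf(x_j)b_j$, and their inner products with
$\Phi_y$ form the vector $\phi(y)$. Hence $\SX f=c_f^\top\phi$, and
Bessel's inequality gives
\begin{equation}\label{e:bessel}
  |c_f|\le\|f\|_\bH,\qquad |\phi(y)|\le\kappa\quad\text{for all }y\in\Omega.
\end{equation}

\begin{proposition}\label{p:det}
If $\calK\in L(\bH,\bH)$ and $\|f\|_\bH\le1$, then for every realization of
the samples,
\[
  \big\|(\calK-\KMC)f\big\|_\infty
  \le\big[1+\|\calK\|_{\bH\to\bH}\big]\|\calI-\SX\|_{\bH\to C_b}
  +\kappa\,\big|(A-\bE A)^\top c_f\big| .
\]
\end{proposition}

\begin{proof}
By \eqref{e:kedmd}, we have $\KMC f=c_f^\top A\phi$. Since
$c_f^\top\phi(y_{jl})=(\SX f)(y_{jl})$ has mean $(\calK\SX f)(x_j)$,
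formula \eqref{e:A} gives
$c_f^\top(\bE A)\phi=\sum_j(\calK\SX f)(x_j)\,b_j^\top\phi=\SX\calK\SX f$.
Thus,
\[
  (\calK-\KMC)f
  =\calK(\calI-\SX)f+(\calI-\SX)\calK\SX f-c_f^\top(A-\bE A)\phi .
\]
Bound the three terms using $\|\calK g\|_\infty\le\|g\|_\infty$,
$\|\calK\SX f\|_\bH\le\|\calK\|_{\bH\to\bH}$, and $|\phi|\le\kappa$,
respectively.
\end{proof}

\subsection{Probabilistic step: Hoeffding's inequality for vectors}

On the real line, the next lemma is Hoeffding's inequality~\cite{Hoef63}.
For centered vectors, it is due to Pinelis~\cite[Theorem~3.5]{Pine94}. Our
summands are not centered, and centering them could double the radii, so we
give a direct proof. It combines Hoeffding's chord argument with the
function $\cosh|\cdot|$ of Pinelis and Sakhanenko~\cite{PS86}; see
also~\cite{KS91} for a related reduction of the dimension.

\begin{lemma}\label{l:hoeff}
Let $W_1,\dots,W_N$ be independent random vectors in a Euclidean space with
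$|W_i|\le r_i$, where $r_i>0$, and put $\sigma^2=\sum_ir_i^2$. Then, for
all $t>0$,
\[
  \bP\bigg(\Big|\sum_{i=1}^N(W_i-\bE W_i)\Big|\ge t\bigg)
  \le2\exp\Big(-\frac{t^2}{2\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
We claim that, for a fixed vector $z$ and a random vector $W$ with
$|W|\le r$,
\begin{equation}\label{e:step}
  \bE\cosh|z+W|\le e^{r^2/2}\cosh|z+\bE W| .
\end{equation}
Write $z=au$ with $a\ge0$ and $|u|=1$, and $\langle u,W\rangle=r\xi$ with
$\xi\in[-1,1]$. Then
\[
  |z+W|^2\le a^2+2ar\xi+r^2
  =\tfrac{1+\xi}2(a+r)^2+\tfrac{1-\xi}2(a-r)^2 .
\]
The function $\cosh\sqrt s=\sum_ks^k/(2k)!$ is increasing and convex on
$[0,\infty)$. With $\theta=\bE\xi$ and
$\psi(s)=\log(\cosh s+\theta\sinh s)$, we therefore get
\[
  \bE\cosh|z+W|
  \le\tfrac{1+\theta}2\cosh(a+r)+\tfrac{1-\theta}2\cosh(a-r)
  =\tfrac12\big(e^{a+\psi(r)}+e^{-a+\psi(-r)}\big).
\]
As $\psi(0)=0$, $\psi'(0)=\theta$, and $\psi''=1-(\psi')^2\le1$, we have
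$\psi(\pm r)\le\pm\theta r+r^2/2$. So the right-hand side is at most
$e^{r^2/2}\cosh(a+\theta r)$. Since
$a+\theta r=\langle u,z+\bE W\rangle$, this proves~\eqref{e:step}.

Now let $Z_k=\sum_{i\le k}(W_i-\bE W_i)$ and $\tau=t/\sigma^2$.
Conditionally on $Z_{k-1}$, apply \eqref{e:step} with $W=\tau W_k$ and
$z=\tau(Z_{k-1}-\bE W_k)$. This yields
$\bE\cosh|\tau Z_k|\le e^{\tau^2r_k^2/2}\,\bE\cosh|\tau Z_{k-1}|$, and
hence $\bE\cosh|\tau Z_N|\le e^{\tau^2\sigma^2/2}$. By Markov's inequality,
\[
  \bP(|Z_N|\ge t)\le2e^{\tau^2\sigma^2/2-\tau t}=2e^{-t^2/(2\sigma^2)}.
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:indep}}

It remains to bound $|(A-\bE A)^\top c_f|$ in Proposition~\ref{p:det}.

\begin{proof}[Proof of Theorem~\ref{t:indep}]
The summands of $A$ in \eqref{e:A} are independent. By \eqref{e:bessel},
their Frobenius norms are at most $\kappa|b_j|/m$, and the squares of these
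$dm$ radii add up to $\kappa^2\tr(\KX^{-1})/m$. By Lemma~\ref{l:hoeff},
\[
  \|A-\bE A\|_F\le\veps\sqrt{\tr\KX^{-1}}
\]
with probability at least $1-2e^{-m\veps^2/(2\kappa^2)}$. Since
$|c_f|\le1$, the claim follows.
\end{proof}

This also proves Theorem~\ref{t:main} for independent samples. If samples
at different data points may be dependent, we apply the lemma to one data
point at a time.

\begin{proof}[Proof of Theorem~\ref{t:main} in general]
Let $\delta_j=\frac1m\sum_l\big(\phi(y_{jl})-\bE\phi(y_{jl})\big)$. By
Lemma~\ref{l:hoeff} with radii $\kappa/m$ and a union bound, we have
$\max_j|\delta_j|\le\veps$ with probability at least
$1-2de^{-m\veps^2/(2\kappa^2)}$. On this event, whenever $\|f\|_\bH\le1$,
\[
  (A-\bE A)^\top c_f=\KX^{-1/2}w
  \qquad\text{with}\qquad
  w=(c_f^\top\delta_j)_{j=1}^d\in[-\veps,\veps]^d .
\]
The convex function $w\mapsto|\KX^{-1/2}w|$ attains its maximum over this
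cube at a vertex $\veps v$, $v\in\{\pm1\}^d$, where it equals
$\veps\,(v^\top\KX^{-1}v)^{1/2}$.
\end{proof}

\begin{remark}[The role of Hoeffding's inequality]
For a single observable $f$, which is the case treated in~\cite{HPSW25},
the last proof needs only the classical scalar inequality. Indeed, $w_j$ is
the centered average of the i.i.d.\ variables
$(\SX f)(y_{jl})\in[-\kappa,\kappa]$, $l=1,\dots,m$.

Conversely, Theorem~\ref{t:main} as stated here contains that inequality,
so some such argument is unavoidable. Take $\Omega=[-1,1]$,
$\kernel(x,y)=xy$, and $\calX=\{1\}$, and let $\rho_x$ be the law of $x\xi$
for a random variable $\xi\in[-1,1]$. Then $\SX=\calI$, while $\calK$ and
$\KMC$ act as multiplication by $\bE\xi$ and by the sample mean $\bar\xi$,
respectively. The theorem reads
$\bP(|\bar\xi-\bE\xi|>\veps)\le2e^{-m\veps^2/2}$.
\end{remark}

\begin{remark}[Wendland kernels]
Let $\Omega$ be a bounded Lipschitz domain, $\kernel$ the Wendland kernel
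of smoothness $q$, and $h_\calX=\sup_{x\in\Omega}\min_j|x-x_j|$. By
\cite[Theorem~11.17]{Wend05}, there are $C,h_0>0$, depending on $\kernel$
and $\Omega$, such that $\|\calI-\SX\|_{\bH\to C_b}\le Ch_\calX^{q+1/2}$
whenever $h_\calX\le h_0$. The left-hand side never exceeds $\kappa$, so
the restriction on $h_\calX$ disappears after enlarging $C$. Inserting this
into Theorem~\ref{t:main} gives the fill-distance bound of
\cite[Theorem~2.8]{HPSW25}.
\end{remark}

\begin{remark}[Regularization]
For $\lambda>0$, replace $\KX$ by $G=\KX+\lambda I$ in \eqref{e:kedmd} and
in the definitions of $b_j$, $\phi$, $A$, and $c_f$. Replace $\SX$ by the
operator $R_\calX^\lambda f=c_f^\top\phi$. Since $G^{-1}\preceq\KX^{-1}$,
the bounds \eqref{e:bessel} persist, and
\[
  \|R_\calX^\lambda f\|_\bH^2=c_f^\top G^{-1/2}\KX G^{-1/2}c_f
  \le|c_f|^2\le\|f\|_\bH^2 .
\]
The proofs use orthonormality only through these bounds, so both theorems
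hold with $G$ and $R_\calX^\lambda$ in place of $\KX$ and $\SX$. As
$v^\top G^{-1}v\le d/\lambda$ for $v\in\{\pm1\}^d$, this includes the
regularized Monte Carlo term $\veps\kappa\sqrt{d/\lambda}$
of~\cite{HPSW25}.
\end{remark}

\section{Conclusions and Outlook}\label{s:concl}

The error bound of~\cite{HPSW25} reduces to two facts about the random
matrix $A$: its mean represents $\SX\calK\SX$, and it is a sum of bounded
rank-one matrices. For independent samples, working with $A$ also removes
the factor $d$ from the failure probability and replaces a maximum over
$2^d$ sign vectors by a trace.

The Monte Carlo term still grows as $\KX$ becomes ill-conditioned, because
the argument controls it in the norm of $\bH$. Estimates that use the
spatial localization of a particular kernel may give better rates in the
supremum norm.

\end{document}
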